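# The Minimax Prediction Risk of Sparse Regression Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-sparse Gaussian linear regression with $d$ covariates and unit noise variance, the minimax total prediction risk of a design of rank at least $k$ lies between $k$ and $(2+o(1))k\log(d/k)$ as $d/k\to\infty$. We show that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm can tell the two ends of this range apart. Precisely, for $k=\lceil d^\alpha\rceil$ with any fixed rational $\alpha\in(0,1)$, it is hard to distinguish designs with risk at most $(1+\epsilon)k$ from designs with risk at least $(2-\epsilon)k\log(d/k)$. Hence no efficiently computable function of the design, spectral or otherwise, characterizes the minimax rate, and the rank already gives the best approximation ratio to first order. A gap of order $\log(d/k)$ also holds for regular generalized linear models with bounded linear predictors, including logistic and Poisson regression. Under the Small Set Expansion Hypothesis, both results extend to designs with polynomially bounded entries and condition number.

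## 1 Introduction

We study prediction in a generalized linear model (GLM) with a known design matrix $M\in\mathbb R^{n\times d}$. The observation $X\in\mathbb R^n$ has density

$$f(x;\theta)=\prod_{i=1}^n h(x_i)\exp\big(x_i\langle m_i,\theta\rangle-\Phi(\langle m_i,\theta\rangle)\big),\tag{1}$$

where $m_i$ is the $i$-th row of $M$. A known dispersion parameter can be absorbed into $x$ and $\Phi$. The Gaussian linear model $X=M\theta+Z$, with $Z\sim\mathcal N(0,I_n)$, is the case $\Phi(t)=t^2/2$.

**Definition 1.** In the Gaussian linear model, the sparse minimax prediction risk is

$$R_k(M):=\inf_{\hat\theta}\sup_{\|\theta\|_0\le k}\mathbb E\|M\hat\theta-M\theta\|_2^2 .$$

For a general model (1) and $b>0$, we define $R_k^{\Phi,b}(M)$ by the same formula, with the supremum further restricted to $\|M\theta\|_\infty\le b$. Estimators need not be sparse or efficiently computable, and we do not divide by $n$.

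Statements about $R_k^{\Phi,b}$ are made under the following condition.

**Assumption 2.** The exponential family is nondegenerate, and $[-b,b]$ lies in the interior of its natural parameter space. Consequently, $0<L_0\le\Phi''\le L$ on $[-b,b]$ for some constants $L_0,L$.

For well-conditioned designs, $R_k(M)$ has order $k\log(ed/k)$. For poorly structured designs the logarithm may or may not be present, and one would like a formula in $M$ that says which. We prove that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no such formula can be evaluated in polynomial time.

### 1.1 Related work

For $2k\le d$, the classical bounds read

$$\frac{\phi_-}{\phi_+}\,k\log(ed/k)\lesssim R_k(M)\lesssim k\log(ed/k),\tag{2}$$

where $\phi_-$ and $\phi_+$ are the extreme $2k$-sparse eigenvalues of $M^\top M$. See Raskutti, Wainwright and Yu [1], Verzelen [2], and, for GLMs, Abramovich and Grinshtein [3]. The lower bound degenerates when columns are nearly dependent.

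Lee and Courtade [4] addressed this with a Bayesian Cramér–Rao argument valid for GLMs with bounded $\Phi''$. In the Gaussian case it gives

$$R_k(M)\gtrsim\max_Q\frac{\|\lambda(Q)\|_1^2}{\|\lambda(Q)\|_2^2},\tag{3}$$

where $Q$ ranges over $k$-column submatrices and $\lambda(Q)$ lists the eigenvalues of $Q^\top Q$. This bound survives degeneracy, but its right side never exceeds $k$. The gap between (2) and (3) is our starting point. Prasadan and Neykov [5] characterize minimax rates over star-shaped sets by local metric entropy. This covers $R_k(M)$, but does not provide an efficient way to evaluate it.

Two kinds of hardness are known in this area. First, the usual *sufficient conditions* on a design, such as restricted isometry and restricted eigenvalue conditions, are hard to verify [6, 7, 8]. A design can violate these conditions and still have either small or large prediction risk. Second, there are lower bounds for polynomial-time *estimators* with sparse output [9, 10]. We are not aware of an earlier hardness result for the value of the minimax risk itself.

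Our reductions start from theorems of Bhattiprolu, Guruswami, Lee and Ren [11] and of Manurangsi [12]. Several ingredients have precedents:

- The amplification step is a form of the randomized graph product [13]. It produces a subspace containing many columns, as in robust subspace recovery [14].
- The upper bound is a real, quantitative version of the linear independence argument for list decoding of random codes [15].
- The lower bound uses pigeonholing, as for locally dense codes [16], together with the independent-blocks prior for sparse means [17].

### 1.2 Organization

Section 2 states and discusses the results. Section 3 derives them from three lemmas, which are proved in the appendix.

## 2 Main Results and Discussion

We begin with the range of possible values. The upper bound below is of a standard type. We include a short proof because we need the constant $2$ for arbitrary designs.

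**Proposition 3.** *For every $M$ and $1\le k\le d$, we have $R_k(M)\le\operatorname{rank}M$ and*

$$\min\{k,\operatorname{rank}M\}\le R_k(M)\le k\big(2\log(ed/k)+\log\log(ed/k)+3\big).$$

From now on, $\alpha\in(0,1)$ is a fixed rational number and $\epsilon\in(0,1)$ is fixed. Matrices are given in binary, and algorithms may be randomized with error probability at most $1/3$. Our main result says that the two extremes of Proposition 3 are computationally indistinguishable.

**Theorem 4.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm, given an integer matrix $M$ of full column rank $d$ and $k=\lceil d^\alpha\rceil$, distinguishes*

$$R_k(M)\le(1+\epsilon)k\qquad\text{from}\qquad R_k(M)\ge(2-\epsilon)\,k\log(d/k).$$

This determines the best achievable approximation ratio, including its leading constant.

**Corollary 5.** *Let $k=\lceil d^\alpha\rceil$. The function $F(M)=\min\{k,\operatorname{rank}M\}$ satisfies*

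$$F(M)\le R_k(M)\le(2+o(1))\log(d/k)\,F(M).$$

*Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time computable $F$ satisfies $F(M)\le R_k(M)\le(2-\epsilon)\log(d/k)F(M)$ for all integer designs with $d$ sufficiently large.*

*Proof.* The first claim follows from Proposition 3. A function as in the second claim would separate the two cases of Theorem 4 with $\epsilon/4$ in place of $\epsilon$, since $(1+\epsilon/4)(2-\epsilon)<2-\epsilon/4$. ∎

### 2.1 Generalized linear models

The obstruction does not depend on Gaussian noise.

**Theorem 6.** *Fix a family and a bound $b$ satisfying Assumption 2. There are constants $c_0,C_0>0$, depending only on these, with the following property. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm, given an integer matrix $M$ of sufficiently large full column rank $d$ and $k=\lceil d^\alpha\rceil$, distinguishes*

$$R_k^{\Phi,b}(M)\le C_0k\qquad\text{from}\qquad R_k^{\Phi,b}(M)\ge c_0\,k\log(d/k).$$

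### 2.2 Polynomially conditioned designs

The designs behind Theorems 4 and 6 have entries of polynomial bit length, so their condition numbers can be exponential. Under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [18], this is unnecessary.

**Theorem 7.** *Assume SSEH. There is $C=C(\alpha,\epsilon)$ such that Theorems 4 and 6 remain true for designs whose entries and condition number are at most $d^C$ in absolute value.*

### 2.3 The effect of one additional variable

The mechanism behind these theorems also has an unconditional consequence.

**Proposition 8.** *There is a universal constant $C$ such that, for all large $d$ and $k=\lceil d^\alpha\rceil$, some design $M$ with $d$ columns satisfies*

$$R_k(M)\le Ck\qquad\text{and}\qquad R_{k+1}(M)\ge(2-\epsilon)\,k\log(d/k).$$

Thus any quantity that characterizes the risk up to constants, computable or not, must sometimes grow by a factor of order $\log d$ when $k$ increases by one.

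### 2.4 Remarks

The absence of a logarithm from design-robust bounds such as (3) is therefore not only a limitation of Fisher information methods. Suppose an efficiently computable lower bound is valid for all designs. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, it must remain below $(1+\epsilon)k$ on some designs whose risk is nearly the largest possible. Efficiently computable upper bounds fail in the same way on some of the easiest designs.

Normalizing the columns does not help, since $R_k(M)$ is invariant under column rescaling.

Our results are worst-case statements about the number $R_k(M)$. They do not address the running time of estimators, or the risk of particular design ensembles. We also do not know whether SSEH can be removed from Theorem 7.

## 3 Proofs of the Main Results

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $A_S$ is the submatrix of $A$ with columns in $S$. The letters $c,C$ denote positive universal constants that may change from line to line. We always take $d$ sufficiently large in terms of the fixed parameters.

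### 3.1 Preliminaries

We use two known hardness results.

**Lemma 9** ([11, Theorem 1.1(a)]). *Fix $\gamma>1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm, given an integer matrix $A\in\mathbb Z^{p\times r_0}$ of full column rank and an integer $w\ge1$, distinguishes the following cases.*

- *(YES) Some nonzero $x\in\mathbb R^{r_0}$ has $\|Ax\|_0\le w$.*
- *(NO) Every nonzero $x\in\mathbb R^{r_0}$ has $\|Ax\|_0\ge\gamma w$.*

Here the columns of $A$ are an integer basis of the subspace appearing in [11].

**Lemma 10** ([12, Lemma 9]). *Assume SSEH and fix $\rho>0$. Given a bipartite graph with $r$ vertices on each side, it is NP-hard to distinguish the following cases.*

- *(YES) The graph contains a biclique with $(1/2-\rho)r$ vertices on each side.*
- *(NO) The graph contains no biclique with $\rho r$ vertices on each side.*

### 3.2 A two-scale design

Let $k,r,m$ be integers with $d^\alpha\le k\le2d^\alpha$, $0\le r\le k/2$ and $k/2\le m\le2k$. Fix $V\in\mathbb R^{r\times d}$ and $\Gamma\ge1$, and let $G\in\mathbb R^{m\times d}$ have independent standard Gaussian entries. Put

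$$B=\begin{bmatrix}V\\G\end{bmatrix},\qquad M=\begin{bmatrix}M_0\\I_d\\\vdots\\I_d\end{bmatrix}.\tag{4}$$

Here $M_0$ is any integer matrix within entrywise distance $1$ of $\Gamma B$, and there are $T=d^6$ identity blocks. Since $m+r\le d$,

$$\|M_0-\Gamma B\|\le d.\tag{5}$$

In the Gaussian model the identity blocks can be merged into the single block $d^3I_d$, which gives $n\le2d$.

When $\Gamma$ is large, the first block essentially reveals $B\theta$, at a cost of one unit of risk per row. The remaining task is to locate $\theta$ among the sparse solutions of $B\theta'=B\theta$. If more than $k$ of these equations are effective on every support, the solutions lie near a low-dimensional affine space. If only $k$ are effective on some large set of columns, a great many supports carry a solution.

The next two lemmas make this precise. Their probabilities refer to $G$, and their conclusions hold simultaneously for all admissible $M_0$.

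**Lemma 11.** *There is a universal integer $C_1$ with the following property. Let $K\ge d$ and $0\le r_1\le r$. Suppose that $\|V\|\le K$ and that every $k$-column submatrix of $V$ has at least $r_1$ singular values of size at least $1/K$. If $g:=m+r_1-k\ge1$ and $\Gamma\ge K^{C_1\lceil k/g\rceil}$, then with probability at least $0.9$,*

$$R_k(M)\le m+r+C\lceil k/g\rceil,\qquad R_k^{\Phi,b}(M)\le b^2(m+r)+C'\lceil k/g\rceil,$$

*where $C'$ depends only on $L_0$ and $L$.*

**Lemma 12.** *For all sufficiently small $\beta>0$, depending on $\alpha$ and $\epsilon$, the following holds. Suppose that $r\le\beta k$ and $m\ge(1-\beta)k$, and let $I$ be a set of at least $d^{1-\beta}$ column indices.*

1. *If $\operatorname{rank}V_I\le k-m$, then $R_k(M)\ge(2-\epsilon)k\log(d/k)$ with probability at least $0.9$.*
2. *If $\operatorname{rank}V_I<k-m$, then $R_k^{\Phi,b}(M)\ge(c/L)\,k\log(d/k)$ with probability at least $0.9$.*

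*Proof of Proposition 8.* Take $r=0$, $m=k+1$, $K=d$ and $\Gamma=d^{C_1k}$. Apply Lemma 11 at sparsity $k$, where $g=1$. Apply Lemma 12(1) at sparsity $k+1$, with $I=\{1,\dots,d\}$ and $\epsilon/2$ in place of $\epsilon$. Both conclusions hold with probability at least $0.8$. ∎

### 3.3 Choosing the matrix $V$

Fix a rational $\beta\le\min\{\epsilon/2,\alpha/8\}$ small enough for Lemma 12, and let $k=\lceil d^\alpha\rceil$. We take the columns of $V$ to be independent copies of a random vector $v\in\mathbb Z^r$. We require integers $s$ and $K_0$ such that

$$\|v\|\le K_0,\quad K_0\ge d,\quad 3\le3s\le r\le\beta k,\quad 4r\log K_0\le k\log k.\tag{6}$$

The two cases of each reduction will correspond to the following properties.

- **(H)** Some subspace of dimension $r-3s$ contains $v$ with probability at least $2d^{-\beta}$.
- **(E)** Every subspace of $\mathbb R^r$ of dimension greater than $s$ contains a unit vector $x$ with $\Pr(|\langle v,x\rangle|<1/K_0)\le2/d$.

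**Lemma 13.** *Assume (6). The following hold with probability $1-o(1)$.*

1. *Under (H), some set of at least $d^{1-\beta}$ columns of $V$ has rank at most $r-3s$.*
2. *Under (E), every $k$-column submatrix of $V$ has at least $r-s$ singular values of size at least $1/(3K_0)$.*

We now form the design (4) with

$$m=k-r+3s-1,\qquad K=K_0^2,\qquad\Gamma=K^{C_1\lceil k/s\rceil}.\tag{7}$$

Under (H), we have $r-3s<k-m$, so both parts of Lemma 12 apply. Each of the bounds

$$R_k(M)\ge(2-\epsilon)k\log(d/k),\qquad R_k^{\Phi,b}(M)\ge(c/L)\,k\log(d/k)\tag{8}$$

therefore holds with probability at least $0.8$.

Under (E), Lemma 11 applies with $r_1=r-s$ and $g=2s-1\ge s$, since $\|V\|\le\sqrt d\,K_0\le K$. Moreover, $m+r\le k+r\le(1+\epsilon/2)k$. Once $s$ exceeds a constant depending on $\epsilon$, we obtain with probability at least $0.8$

$$R_k(M)\le(1+\epsilon)k,\qquad R_k^{\Phi,b}(M)\le C_0k.\tag{9}$$

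Given $V$, the matrix $M_0$ can be generated in time polynomial in $d$ and $\log\Gamma$, with failure probability $o(1)$. Indeed, it suffices to sample the entries of $G$ to precision $1/(2\Gamma)$ and round $\Gamma B$. The matrix $M$ always has full column rank.

It remains to construct an efficiently samplable $v$ for which YES instances satisfy (H) and NO instances satisfy (E). An algorithm separating (8) from (9), with its error reduced by repetition, will then solve the original problem.

### 3.4 Proof of Theorems 4 and 6

Take an instance $(A,w)$ of Lemma 9 with $\gamma=\lceil4/\beta\rceil$, and write $a_1,\dots,a_p$ for the rows of $A$. We may assume $r_0\ge1$ and $\gamma w\le p$, since otherwise the answer is immediate.

Let $s$ be the least power of two exceeding both the input length and a large constant. Then $p,r_0\le s$ and $\|A\|_F\le2^s$. Set

$$r=3sr_0,\qquad d=s^{\lceil10/\alpha\rceil},\qquad K_0=2^{2s^2}.$$

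Choose a dyadic rational $q\in(0,1)$, with $O(\log d)$ bits, such that $d^{-2}\le(1-q)^{\gamma w}\le d^{-1}$. Form a random set $\mathcal T\subseteq\{1,\dots,p\}$ by including each index independently with probability $q$. Let $\xi_{jl}$ be independent and uniform on $\{1,\dots,d\}$, and define

$$v=\Big(\sum_{j\in\mathcal T}\xi_{jl}\,a_j\Big)_{l=1}^{3s}\in(\mathbb Z^{r_0})^{3s}.$$

The conditions in (6) hold, because $k\ge s^{10}$, $r\le3s^2$ and $\|v\|\le\sqrt{3s}\,dp\,2^s$. Both $d$ and $\log\Gamma$ are polynomial in $s$.

*YES instances.* Let $x\neq0$ satisfy $\|Ax\|_0\le w$. The set $\mathcal T$ avoids the support of $Ax$ with probability at least

$$(1-q)^w\ge d^{-2/\gamma}\ge2d^{-\beta}.$$

On this event $v\in(x^\perp)^{3s}$, a subspace of dimension $r-3s$. This proves (H).

*NO instances.* Let $x=(x^1,\dots,x^{3s})$ be any unit vector, and choose $l$ with $\|x^l\|\ge(3s)^{-1/2}$.

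Any $p-\gamma w+1$ rows of $A$ have rank $r_0$, so they contain an invertible integer $r_0\times r_0$ submatrix. Its determinant has absolute value at least $1$, so its least singular value is at least $\|A\|_F^{-(r_0-1)}\ge2^{-s^2}$. One of these rows therefore satisfies

$$|\langle a_j,x^l\rangle|\ge\frac{2^{-s^2}}{\sqrt{3sr_0}}\ge\frac2{K_0}.\tag{10}$$

It follows that at least $\gamma w$ indices $j$ satisfy (10). With probability at least $1-1/d$, the set $\mathcal T$ contains such an index $j$.

Condition on $\mathcal T$ and on all coefficients except $\xi_{jl}$. The $d$ possible values of $\langle v,x\rangle$ are then at least $2/K_0$ apart, so at most one lies in $(-1/K_0,1/K_0)$. Hence $\Pr(|\langle v,x\rangle|<1/K_0)\le2/d$, which proves (E). ∎

### 3.5 Proof of Theorem 7

Take an instance of Lemma 10, with $\rho\le1/10$ so small that $\log3/\log(1/\rho)\le\beta/2$. Let $d$ be the least power of two with $d^\alpha\ge r/\beta$, and set

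$$s=\lfloor r/9\rfloor,\qquad K_0=d^2,\qquad t=\lceil\log d/\log(1/\rho)\rceil.$$

Draw $t$ right vertices independently and uniformly, and index the coordinates of $v$ by the left vertices. Put $v_u=0$ if $u$ is adjacent to all $t$ sampled vertices. Draw the remaining coordinates independently and uniformly from $\{1,\dots,d\}$. The conditions in (6) hold, the last one because $r\le\beta k\le\alpha k/8$ and $\log k\ge\alpha\log d$.

*YES instances.* Both sides of the biclique have at least $r/3\ge3s$ vertices. All sampled vertices belong to it with probability at least

$$3^{-t}\ge d^{-\beta/2}/3\ge2d^{-\beta}.$$

On this event $v$ vanishes on $3s$ fixed coordinates, which proves (H).

*NO instances.* Let $W$ be a subspace of dimension greater than $s$. An extreme point of $W\cap[-1,1]^r$ has at least $s+1\ge\rho r$ coordinates equal to $\pm1$. Normalizing it gives a unit vector $x\in W$ in which these coordinates have magnitude at least $r^{-1/2}\ge2/K_0$.

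The corresponding left vertices have fewer than $\rho r$ common neighbors. Hence, except with probability $\rho^t\le1/d$, at least one of the corresponding coordinates of $v$ is drawn at random. The spacing argument of Section 3.4 now gives (E).

Here $k/s$ is bounded in terms of $\alpha$ and $\epsilon$, so (7) gives $\Gamma=d^{O(1)}$. With probability $1-o(1)$ we have $\|G\|\le d$, and then the entries and norm of $M$ are $d^{O(1)}$. The identity blocks ensure that its least singular value is at least $1$. ∎

## 4 Appendix

We collect here the proofs deferred from Sections 2 and 3. We use three standard facts.

- A ball of radius $R\ge\delta$ in $\mathbb R^p$ is covered by at most $(3R/\delta)^p$ balls of radius $\delta$.
- The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$.
- A standard Gaussian $m\times p$ matrix has norm at most $\sqrt m+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$.

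### 4.1 Proof of Proposition 3

The minimax risk for a standard Gaussian mean in a subspace equals the dimension of that subspace. Applying this to the column space gives $R_k(M)\le\operatorname{rank}M$. Applying it to the span of $\min\{k,\operatorname{rank}M\}$ independent columns gives the lower bound.

For the remaining bound, the minimax theorem [17, Chapter 4 and Appendix A] lets us consider the Bayes risk $R$ of a finitely supported prior. Let $\mu=M\theta$, let $J$ be a $k$-set containing the support of $\theta$, and let $Y_t=\sqrt t\,\mu+Z$.

Write $e(t)$ and $e_J(t)$ for the minimum mean squared errors of $\mu$ given $Y_t$ and given $(Y_t,J)$. For $0<t_0<1$,

$$2\log\binom dk\ge2I(J;Y_1)-2I(J;Y_{t_0})\overset{(a)}=\int_{t_0}^1\big(e(t)-e_J(t)\big)\,dt\overset{(b)}\ge(1-t_0)R-k\log\frac1{t_0}.$$

Step (a) applies the I-MMSE identity [19] to both terms of $I(J;Y_t)=I(\mu;Y_t)-I(\mu;Y_t\mid J)$. Step (b) uses $e(t)\ge e(1)=R$ and $e_J(t)\le k/t$.

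We may assume $u:=R/k>1$. Taking $t_0=1/u$ gives

$$u\le2\log(ed/k)+1+\log u.$$

Since $\log u\le u/2$, this implies $u\le6\log(ed/k)$. Substituting this into $\log u$ finishes the proof. ∎

### 4.2 Proof of Lemma 11

Put $\ell=2\lceil k/g\rceil$, $\tau=d^{-5}$ and $\delta=K^{-C_2\ell}$, where $C_2$ is a large universal constant.

**Step 1: independent sparse solutions do not exist.** Call a tuple $(\theta_0,\dots,\theta_\ell)$ of $k$-sparse vectors *admissible* if the differences $u_j=\theta_j-\theta_0$, $1\le j\le\ell$, satisfy

$$\|u_j\|\le2d,\qquad\|Vu_j\|\le\delta,\qquad\sigma_{\min}(U)\ge\tau,$$

where $U=[u_1\ \cdots\ u_\ell]$. This notion does not involve $G$. We claim that, with probability at least $0.9$,

$$\max_j\|Gu_j\|>\delta\quad\text{for every admissible tuple.}\tag{11}$$

Fix $k$-sets $S_0,\dots,S_\ell$ containing the supports. There are at most $d^{k(\ell+1)}$ choices. Subtract from every $\theta_j$ the restriction of $\theta_0$ to $\bigcap_jS_j$. This leaves $U$ unchanged and keeps each $\theta_j$ supported in $S_j$. Every remaining coordinate of $\theta_0$ is, up to sign, a coordinate of some $u_j$. We may therefore assume $\|\theta_j\|\le d^2$ for all $j$.

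Cover the possible values of $\theta_0$ by $(3d^2/\delta)^k$ balls of radius $\delta$. Once such a ball is fixed, $V\theta_j$ is confined to a ball of radius $2K\delta$. The projection of $\theta_j$ onto the top $r_1$ right singular vectors of $V_{S_j}$ then ranges over a set of diameter at most $4K^2\delta$. Its complementary projection lies in a ball of radius $d^2$ and dimension $k-r_1$. Hence the possible values of $\theta_j$ are covered by

$$(12K^2)^{r_1}(3d^2/\delta)^{k-r_1}$$

balls of radius $2\delta$.

Altogether, the admissible tuples fall into at most $K^{Ck\ell}\delta^{-k-\ell(k-r_1)}$ cells. Within a cell, each $u_j$ varies by at most $6\delta$. Choose one admissible representative from each nonempty cell.

Suppose that $\|G\|\le d$ and that (11) fails. Then some representative $U'$ has all entries of $GU'$ bounded by $7d\delta$ in absolute value. The $m$ rows of $GU'$ are independent Gaussian vectors with densities at most $\tau^{-\ell}$. A union bound therefore shows that this event has probability at most

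$$K^{Ck\ell}\,\delta^{-k-\ell(k-r_1)}\Big(\frac{14d\delta}{\tau}\Big)^{m\ell}\overset{(a)}\le K^{Ck\ell}\,\delta^{\ell g-k}\overset{(b)}\le K^{(C-C_2)k\ell}.$$

Step (a) uses $m\le2k$ and the definition of $g$. Step (b) uses $\ell g\ge2k$. Taking $C_2$ large proves the claim, since $\|G\|\le d$ with probability $1-o(1)$.

We choose $C_1$ so that $\Gamma\ge K^3/\delta$, and assume (11) for the rest of the proof.

**Step 2: sets of near-solutions are thin.** Let $\mathcal C$ be a nonempty compact set of $k$-sparse vectors such that both $\mathcal C$ and $M_0\mathcal C$ have diameter at most $2d$. We show that $\mathcal C$ lies within distance $d^{-4}$ of an affine subspace of dimension less than $\ell$.

Fix $\theta_0\in\mathcal C$. By (5), every $u\in\mathcal C-\theta_0$ satisfies

$$\|Bu\|\le(2d+2d^2)/\Gamma\le\delta.$$

By (11), any $\ell$ such vectors form a matrix with least singular value below $\tau$.

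If $\mathcal C-\theta_0$ spans fewer than $\ell$ dimensions, there is nothing to prove. Otherwise choose $u_1,\dots,u_{\ell-1}\in\mathcal C-\theta_0$ spanning a parallelepiped of maximal volume $\nu>0$, and let $u_\ell\in\mathcal C-\theta_0$ be arbitrary.

One of $u_1,\dots,u_\ell$ is within $\tau\sqrt\ell$ of the span of the others. By maximality of $\nu$, the volume spanned by all $\ell$ vectors is at most $\tau\sqrt\ell\,\nu$. Thus $u_\ell$ is within $\tau\sqrt\ell\le d^{-4}$ of the span of $u_1,\dots,u_{\ell-1}$, as required.

**Step 3: estimation on a thin set.** Suppose that $\mathcal C$ is as in Step 2, contains $\theta$, and does not depend on the last $T-1$ identity blocks. Let $\hat\theta$ maximize the likelihood of those blocks over the convex hull of $\mathcal C$. This hull is also within $d^{-4}$ of the affine subspace.

Let $\xi\in\mathbb R^d$ be the average of these $T-1$ blocks of observations minus its mean. Let $\Pi$ be the orthogonal projection onto the direction space of the affine subspace. Comparing the likelihoods at $\hat\theta$ and $\theta$ gives

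$$\frac{L_0}2\|\hat\theta-\theta\|^2\le\langle\xi,\hat\theta-\theta\rangle\le\|\Pi\xi\|\,\|\hat\theta-\theta\|+2d^{-4}\|\xi\|,$$

where $L_0=L=1$ in the Gaussian case. The coordinates of $\xi$ are independent, with variances at most $L/(T-1)$. Consequently,

$$T\,\mathbb E\|\hat\theta-\theta\|^2\le T\Big(\frac{4L\ell}{L_0^2(T-1)}+\frac{8d^{-4}}{L_0}\sqrt{\frac{Ld}{T-1}}\Big)\le C'\ell.\tag{12}$$

**Step 4: conclusion.** For $R_k^{\Phi,b}$, take $\mathcal C$ to be the whole parameter set. It is contained in $[-b,b]^d$, and its image under $M_0$ is contained in $[-b,b]^{m+r}$, so Step 2 applies. Estimate $M\theta$ by $(0,\hat\theta,\dots,\hat\theta)$. By (12), the risk is at most $b^2(m+r)+C'\ell$.

For $R_k$, let $X_0$ and $Y_1$ be the observations from $M_0$ and from the first identity block. Take

$$\mathcal C=\big\{\theta':\|\theta'\|_0\le k,\ \|M_0\theta'-X_0\|^2+\|\theta'-Y_1\|^2\le d^2\big\}.$$

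Define $\hat\theta$ as in Step 3, and set $\hat\theta=Y_1$ if $\mathcal C$ is empty.

Let $\Delta^2=\|M_0\theta-X_0\|^2+\|\theta-Y_1\|^2$, a chi-squared variable with at most $2d$ degrees of freedom. On $\{\Delta\le d\}$ we have $\theta\in\mathcal C$, and (12) applies conditionally on $(X_0,Y_1)$. On the complement, $\|\hat\theta-\theta\|\le d+\Delta\le2\Delta$, and

$$4T\,\mathbb E\big[\Delta^2\mathbf 1\{\Delta>d\}\big]\le1.$$

The estimator $(X_0,\hat\theta,\dots,\hat\theta)$ of $M\theta$ thus has risk at most $m+r+C\ell$.

In both cases, projecting onto the column space of $M$ gives an estimator of the form required in Definition 1, without increasing the loss. ∎

### 4.3 Proof of Lemma 12

Write $N=|I|$. We take $\beta\le(1-\alpha)/4$, and reduce it further below. Note that $m\le k$.

**Proof of part 1.**

*Step 1: cancelling $V$.* Choose $J\subseteq I$ indexing a basis of maximal volume for the span of the columns of $V_I$. Then $|J|\le\min\{r,k-m\}$. By Cramer's rule, each column of $V_I$ has coefficients at most $1$ in absolute value in this basis. For $i\in I\setminus J$, there is therefore a vector

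$$z_i=e_i-\sum_{j\in J}\lambda_{ij}e_j,\qquad|\lambda_{ij}|\le1,\qquad Vz_i=0.$$

Choose disjoint blocks $I_1,\dots,I_m\subseteq I\setminus J$ of size $N_1=\lfloor(N-r)/m\rfloor$. For small $\beta$,

$$\log N_1\ge(1-\epsilon)\log(d/k).$$

Set $a=\sqrt{2(1-\epsilon)\log N_1}$. For $S=(i_1,\dots,i_m)\in\prod_qI_q$ and $u\in[a,a+1]^m$, define

$$\vartheta(S,u)=\sum_{q=1}^mu_qz_{i_q}.$$

This vector is $k$-sparse and lies in $\ker V$. Its coordinates are bounded in absolute value by $m(a+1)\le d$.

*Step 2: many supports share an image under $G$.* Call $S$ *good* if

$$\|G_S\|\le3\sqrt m\qquad\text{and}\qquad\big|\det[Gz_{i_1}\ \cdots\ Gz_{i_m}]\big|\ge\big(10^{-3}\sqrt{m/e}\big)^m.$$

Given $G_J$, the columns in this determinant are independent Gaussian vectors with identity covariance. Given also the preceding columns, the distance from the $q$-th column to their span is the norm of a Gaussian vector with identity covariance in dimension $p=m-q+1$. Whatever its mean, this norm is below $10^{-3}\sqrt p$ with probability at most $(10^{-3}\sqrt e)^p$.

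Summing over $p$ and using $m!\ge(m/e)^m$, we see that each $S$ is good with probability at least $0.99$. By Markov's inequality, with probability at least $0.9$ at least half of all $S$ are good and $\|G_J\|\le3\sqrt m$. Fix such a $G$.

For good $S$, consider the map

$$u\longmapsto(w,y):=\big(\lfloor\vartheta(S,u)_J\rfloor,\ G\vartheta(S,u)\big)\in\mathbb Z^J\times\mathbb R^m.$$

Equip the target with the product of counting measure and Lebesgue measure. The image of $[a,a+1]^m$ has measure equal to the absolute determinant above, and hence at least $(c\sqrt m)^m$.

Every image point satisfies $\|w\|_\infty\le d$ and

$$\|y-G_Jw\|\le3(a+1)m+3\sqrt{mr}\le9am.$$

All the images therefore lie in a single set of measure at most $(2d+1)^r(Ca\sqrt m)^m$. It follows that some point $(w,y)$ belongs to the images of a family $\mathcal F$ of tuples with

$$|\mathcal F|\ge\tfrac12N_1^m(2d+1)^{-r}(Ca)^{-m}.\tag{13}$$

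For each $S\in\mathcal F$, choose $\vartheta_S=\vartheta(S,u)$ with image $(w,y)$.

*Step 3: comparison with independent blocks.* Draw $S$ uniformly from $\mathcal F$, and put $\theta=\vartheta_S/\sqrt T$. Let $X_0$ be the observation from $M_0$, and let $Y\sim\mathcal N(\vartheta_S,I_d)$ be $T^{-1/2}$ times the sum of the observations from the identity blocks. The pair $(X_0,Y)$ is sufficient. The prediction loss is at least $\|\hat\vartheta-\vartheta_S\|^2$, where $\hat\vartheta=\sqrt T\hat\theta$.

Let $P$ be the law of $(S,X_0,Y)$. Define a second law $Q$ by taking $S$ uniform on $\prod_qI_q$ and, independently given $S$,

$$X_0\sim\mathcal N\big(\Gamma T^{-1/2}(0,y),\,I_{m+r}\big),\qquad Y\sim\mathcal N\Big(a\sum_qe_{i_q}+w,\ I_d\Big),$$

where $w$ is extended by zero outside $J$.

For $S\in\mathcal F$, the two conditional means of $X_0$ differ by at most $d\|\vartheta_S\|/\sqrt T\le1$, by (5). The two conditional means of $Y$ differ in at most $m+r$ coordinates, each by at most $1$. Together with (13), this gives

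$$\mathrm{KL}(P\|Q)\le\log\frac{N_1^m}{|\mathcal F|}+\frac{m+r+1}2\le Ck\,(\beta\log d+\log\log d).\tag{14}$$

*Step 4: most nonzero coordinates are missed.* Let $t=\lceil\epsilon^{-2}\rceil$, and let $\mathcal L_q$ index the $t$ largest coordinates of $\hat\vartheta$ in $I_q$. If $i_q\notin\mathcal L_q$, then either $\hat\vartheta_{i_q}\le\epsilon a$, or $t$ coordinates with true value zero are estimated above $\epsilon a$. In either case the loss on $I_q$ is at least $(1-\epsilon)^2a^2$. It remains to bound

$$H:=\#\{q:i_q\in\mathcal L_q\}.$$

Under $Q$, the pairs $(i_q,Y_{I_q})$ are independent of one another and of the remaining observations. Given all observations, the indices $i_q$ are therefore independent. The conditional probability that $i_q\in\mathcal L_q$ is at most $p_q$, the posterior mass of the $t$ largest coordinates of $Y_{I_q}$. The variables $p_q$ are independent.

Let $\zeta\sim\mathcal N(0,I_{N_1})$, and let $\mathcal A$ be the event that $\zeta_1$ is among its $t$ largest coordinates. Then

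$$\mathbb E_Qp_q\overset{(a)}=\mathbb E\big[e^{a\zeta_1-a^2/2}\mathbf 1_{\mathcal A}\big]\overset{(b)}\le e^{\epsilon a^2/2}\Big(\frac t{N_1}\Big)^{\epsilon/(1+\epsilon)}\overset{(c)}\le tN_1^{-\epsilon^3/(1+\epsilon)}\le N_1^{-\epsilon^3/2}.$$

Step (a) is a change of measure, (b) is Hölder's inequality with exponent $1+\epsilon$, and (c) substitutes the value of $a$.

With $\lambda=\frac12\epsilon^3\log N_1$, we obtain

$$\mathbb E_Qe^{\lambda H}\le\prod_q\big(1+e^\lambda\,\mathbb E_Qp_q\big)\le2^m.$$

The variational formula for relative entropy and (14) now give

$$\mathbb E_PH\le\frac{\mathrm{KL}(P\|Q)+m\log2}{\lambda}\le\epsilon m,$$

provided $\beta$ is small enough in terms of $\alpha$ and $\epsilon$. Taking also $\beta\le\epsilon$, the Bayes risk is at least

$$(1-\epsilon)^3ma^2\ge2(1-\epsilon)^6\,k\log(d/k).$$

Running the argument with $\epsilon/12$ in place of $\epsilon$ proves part 1.

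**Proof of part 2.** The constraint on $\|M\theta\|_\infty$ leads us to use vectors in $\ker B$.

For each $k$-set $S\subseteq I$, the vectors of $\ker V$ supported in $S$ form a space of dimension at least $m+1$. Fix an $(m+1)$-dimensional subspace $W_S$ of it. Almost surely, $W_S\cap\ker G$ is a line. By rotation invariance, a unit vector $u_S$ spanning this line is uniform on the sphere of $W_S$, up to sign.

If $\Pi$ is the orthogonal projection onto $W_S$, then

$$\mathbb E\|u_S\|_4^4=\frac{3\sum_i\Pi_{ii}^2}{(m+1)(m+3)}\le\frac3m\le\frac6k.$$

Two applications of Markov's inequality show that, with probability at least $0.9$, at least half of the sets $S$ satisfy $\|u_S\|_4^4\le600/k$. For two such sets with $|S\cap S'|\le k/2400$, Hölder's inequality gives

$$|\langle u_S,u_{S'}\rangle|\le|S\cap S'|^{1/2}\,\|u_S\|_4\,\|u_{S'}\|_4\le\tfrac12.$$

For fixed $S$, the fraction of sets $S'$ with a larger intersection is at most $2^k(k/N)^{k/2400}$. Greedy selection therefore yields a family $\mathcal F$ with

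$$\log|\mathcal F|\ge ck\log(d/k),\qquad\|u_S-u_{S'}\|\ge1\quad\text{for distinct }S,S'\in\mathcal F.$$

Put $a^2=\log|\mathcal F|/(4L)$ and $\theta_S=au_S/\sqrt T$. Since $Bu_S=0$, inequality (5) gives $\|M_0\theta_S\|\le a/d^2$. Using $\log|\mathcal F|\le d$, we conclude that for large $d$,

$$\|M\theta_S\|_\infty\le b,\qquad\|M\theta_S\|^2\le2a^2,\qquad\|M\theta_S-M\theta_{S'}\|\ge a.$$

The relative entropy of the model at $\theta_S$ with respect to the model at $0$ is at most

$$\tfrac L2\|M\theta_S\|^2\le\tfrac14\log|\mathcal F|.$$

By Fano's inequality, every test for $S$ has average error at least $1/2$. Hence

$$R_k^{\Phi,b}(M)\ge a^2/8\ge(c/L)\,k\log(d/k).\qquad∎$$

### 4.4 Proof of Lemma 13

Under (H), the number of columns in the given subspace is binomial with mean at least $2d^{1-\beta}$. Part 1 follows from Chebyshev's inequality.

For part 2, let $\mathcal X$ be the set of unit vectors $x$ with $\Pr(|\langle v,x\rangle|<1/K_0)\le2/d$. Choose a $1/(3K_0^2)$-net of $\mathcal X$, contained in $\mathcal X$, with at most $(7K_0^2)^r$ points.

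Suppose that some $k$-column submatrix $V_S$ has fewer than $r-s$ singular values of size at least $1/(3K_0)$. Then $\|V_S^\top x\|<1/(3K_0)$ for all unit vectors $x$ in some subspace of dimension $s+1$. By (E), one of these vectors lies in $\mathcal X$. Since $\|v_i\|\le K_0$, the nearest net point $x'$ satisfies

$$|\langle v_i,x'\rangle|<1/K_0\qquad\text{for all }i\in S.$$

A union bound over $x'$ and $S$ bounds the probability of this event by

$$(7K_0^2)^r\binom dk\Big(\frac2d\Big)^k\le K_0^{3r}\Big(\frac{2e}k\Big)^k\le\Big(\frac{2e}{k^{1/4}}\Big)^k=o(1),$$

where the second inequality uses (6). ∎
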